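# FINDING SINGULAR FEATURES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

> *Singular features are the density ridges that survive a filter based on the eigenvalues of the Hessian. Genovese, Perone-Pacifico, Verdinelli and Wasserman conjectured that, at a fixed bandwidth, prominent features can be found in high dimensions. We determine the cost of doing so for the Gaussian kernel. Call a point prominent if the smoothed density there is at least $\epsilon$ times the peak of the kernel, and let $L=\log(1/\epsilon)$. Fix a signature threshold above $4/27$. For every distribution in every dimension, a randomized mean shift algorithm finds all prominent features of dimension $d\ge1$ from $\mathrm{poly}(1/\epsilon)$ observations. Its running time is $\exp\{O(L^{3/2}\log L)\}$ times a polynomial in the input size. The output covers the features at any fixed resolution and solves the ridge equation to accuracy $\mathrm{poly}(\epsilon)$. The order of the exponent is optimal. There can be that many well separated filaments and, under the randomized exponential time hypothesis, that much time is needed just to decide, at this accuracy, whether a feature passes near a given point. Without the filter there is no dimension-free bound.*

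## 1. Introduction

Suppose we observe $n$ points from a distribution $P$ on $\mathbb R^D$ and want the filaments, walls and higher dimensional sheets that they contain. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2016), hereafter GPVW, compute the ridges of a kernel density estimate and keep the parts where an *eigensignature* is large. These parts are the *singular features*.

GPVW conjecture that prominent features can still be found when $D$ is large, provided the bandwidth is held fixed. Their reason is that the smoothed density can then be estimated at a rate free of $D$. But one must still locate the ridges of the estimate. A grid takes time exponential in $D$. Running the subspace constrained mean shift (SCMS) algorithm from the data points carries no guarantee of finding every feature.

We settle the worst-case cost of this problem for the Gaussian kernel, up to the constant in the exponent. A point is *prominent* if the smoothed density there is at least $\epsilon=e^{-L}$ times the peak of the kernel. Our algorithm has three steps:

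1. Start near a random data point.
2. Repeatedly take an SCMS step computed from a weighted subsample, add a random tangential move, and halve the scale.
3. Finish by solving a polynomial problem in $O(L^{3/2})$ variables.

For a fixed signature threshold above $4/27$, repeating these steps finds all prominent features in time
$$\exp\{O(L^{3/2}\log L)\}\times\mathrm{poly}(\text{input size}),$$
at fixed resolution and with the ridge equation solved to accuracy $\mathrm{poly}(\epsilon)$ (Theorem 6 and Corollary 8). Nothing is assumed about $P$. The underlying structures may intersect and the clutter is arbitrary. For $\epsilon=n^{-\Theta(1)}$ the first factor is
$$n^{O(\sqrt{\log n}\,\log\log n)}.$$

Theorem 10 shows that this unusual rate is the true one. With $\epsilon=n^{-1/6}$, an estimate built on $n$ points can have $n^{c\sqrt{\log n}\log\log n}$ prominent sharp filaments, each a bandwidth away from the others. So $n$ runs of SCMS can miss almost all of them. Under the randomized exponential time hypothesis, the same lower bound holds for a single yes-or-no question about one location, at accuracy $n^{-1/3}$.

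Two further facts explain the rate. First, the signature is essential: unfiltered prominent ridges can have covering numbers exponential in $D$. Second, a factor $\sqrt L$ in the exponent is due to steep ridges. If the gradient of the log density on the features has norm at most $\kappa\ge 1$ in bandwidth units, the exponent is $O(\kappa L\log L)$.

*Related Work.* SCMS is due to Ozertem and Erdogmus (2011). Ridge estimators and algorithms are analyzed by Genovese et al. (2014), Chen, Genovese and Wasserman (2015), Qiao and Polonik (2021) and Qiao (2026). That work treats a fixed dimension under regularity conditions. We know of no published dimension-free bound for ridges of positive dimension and arbitrary $P$.

The closest high dimensional results concern one point, the highest mode. It can be approximated within a constant factor in time $\exp\{O(\log^2n)\}$ by the method of Shenmaier (2019). Lee et al. (2021) and Luo, Musco and Widdershoven (2023) obtain quasi-polynomial times by random projection, and the latter prove hardness for the box kernel. These methods rely on the mode being a maximizer and a weighted mean of the data. A ridge point need be neither. Carlsson and Carlsson (2024) use convexity of the log-Laplace transform, as we do, to model the upper level sets of a Gaussian kernel estimate independently of $D$.

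We borrow several ideas. Approximating a mean by a short sample average is Maurey's method (Pisier, 1981). The change of variables in Lemma 3 is that of Minty (1962). The last step of the algorithm is a Lyapunov–Schmidt reduction followed by polynomial approximation and Renegar's algorithm; Lee et al. use the latter two for modes. The lower bound packs Boolean variables into blocks, as in Lokshtanov, Marx and Saurabh (2011), and views ridge curves as gradient extremals (Hoffman, Nord and Ruedenberg, 1986).

*Outline.* Section 2 gives definitions. Section 3 describes the search and Section 4 turns it into an estimator. Section 5 has two examples and Section 6 has the lower bounds. Section 7 is a discussion.

## 2. Background: Ridges and Signatures

We rescale so that the bandwidth is 1. For a probability measure $P$, which may be an empirical measure, let
$$f(x)=\int e^{-\|x-y\|^2/2}\,dP(y),\qquad \psi=\log f .$$
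Thus $f$ is the smoothed density divided by the peak of the kernel. Let $g$ and $H$ be the gradient and Hessian of $\psi$, and let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $H$.

Fix $1\le d<D$. Let $\Pi(x)$ project onto the top $d$ eigenvectors of $H(x)$, with ties broken arbitrarily. The *projected gradient* is $G_d=(I-\Pi)g$. The *signature* is
$$S_d=\frac{\lambda_{d+1}^2}{|\lambda_D|}\prod_{i=1}^d\Bigl(1-\frac{|\lambda_i\wedge0|}{|\lambda_D|}\Bigr)\quad\text{if }\lambda_{d+1}<0,$$
and $S_d=0$ otherwise. This is the signature of GPVW, indexed as in their formulas for $D=3$. Define
$$R_d(\epsilon,T,\eta)=\bigl\{x:\ f(x)\ge\epsilon,\ \ S_d(x)\ge T,\ \ \|G_d(x)\|\le\eta\bigr\}.$$
The prominent singular features of dimension $d$ form the set $R_d^\dagger=R_d(\epsilon,T,0)$. We call $\|g(x)\|$ the *slope* at $x$.

Throughout, $T\in(0,1)$ is fixed and $L=\log(1/\epsilon)\ge2$. The letters $c,C$ denote positive constants that depend only on $T$ and may change from line to line.

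Define the tilted law
$$\nu_x(dy)=e^{-\|x-y\|^2/2}P(dy)/f(x).$$
Let $m(x)$ and $\Sigma(x)$ be its mean and covariance. Differentiation gives
$$g(x)=m(x)-x,\qquad H(x)=\Sigma(x)-I .$$
The eigenvalues of $\Sigma$ are $\sigma_i=1+\lambda_i\ge0$.

**Lemma 1.** *Let $f(x)\ge\epsilon$, $Y\sim\nu_x$ and $W=Y-m(x)$.*

*(a) We have $\mathbb Ee^{\|Y-x\|^2/2}\le e^L$, $\ \|g(x)\|^2+\operatorname{tr}\Sigma(x)\le2L$ and $\mathbb E\|W\|^4\le CL^2$.*

*(b) The function $\psi$ extends holomorphically to the complex ball of radius $1/(10\sqrt L)$ about $x$. On the ball of half that radius, its $j$th derivative has operator norm at most $CL^{j/2}$ for $j=1,2,3$.*

**Proof.** The first expectation equals $1/f(x)$. Jensen's inequality gives $\mathbb E\|Y-x\|^2\le2L$, which is the second claim. It also gives $\mathbb Ee^{\|Y-x\|^2/(2L)}\le e$. Since $\|W\|\le\|Y-x\|+\sqrt{2L}$ and $t\le(1+t^2)/2$, we get $\mathbb Ee^{\|W\|/\sqrt L}\le e^3$. This implies the third claim.

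For (b), with a bilinear dot product,
$$\psi(x+a)=\psi(x)+a\cdot g(x)-a\cdot a/2+\log\mathbb Ee^{a\cdot W}.$$
For complex $a$ with $\|a\|\le1/(10\sqrt L)$ we have $|\mathbb Ee^{a\cdot W}-1|\le e^{0.3}-1<1/2$. So the last term is holomorphic and bounded by 1. Now apply Cauchy's estimates. $\Box$

In particular, every prominent point has slope at most $\sqrt{2L}$.

**Lemma 2.** *If $f(x)\ge\epsilon$ and $S_d(x)\ge T$, then*
$$\sigma_d\ge T,\qquad\sigma_{d+1}<1,\qquad d\le2L/T,\qquad\sigma_d-\sigma_{d+1}\ge T-4/27 .$$
*Replacing $\Sigma(x)$ by a covariance matrix within $t\le T/2$ of it in operator norm changes $S_d$ by at most $CLt$.*

**Proof.** We have $\lambda_{d+1}<0$ and $T\le|\lambda_D|\le1$. Put $a=|\lambda_{d+1}|/|\lambda_D|$ and $b=|\lambda_d\wedge0|/|\lambda_D|$, so that $0\le b\le a\le1$. Then
$$T\le|\lambda_D|\,a^2(1-b).$$
Hence $b\le1-T$, which gives $\sigma_d\ge T$. The trace bound in Lemma 1 gives $d\le2L/T$. Also
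$$T\le a^2(1-a)+|\lambda_D|(a-b)\le\tfrac4{27}+\lambda_d-\lambda_{d+1}.$$
Finally, $S_d$ is a product of $d+1$ factors in $[0,1]$. Each is $C$-Lipschitz in the eigenvalues while $\lambda_D\le-T/2$. $\Box$

So a threshold above $4/27$ supplies an eigengap automatically.

## 3. Searching for Singular Features

Fix a slope bound $\kappa$ with $1\le\kappa\le\sqrt{2L}$. The choice $\kappa=\sqrt{2L}$ imposes no restriction.

A feature point $x$ can be reconstructed from a small sample from $\nu_x$, up to a shift in a few directions. We cannot draw that sample, since $x$ is unknown, so we draw from $\nu_z$ for a current guess $z$. The following coordinates control the price of this substitution. Let
$$\Phi(x)=x+\kappa\,m(x).$$

**Lemma 3.** *The map $\Phi$ is a bijection of $\mathbb R^D$. If $\|\Phi(x)-\Phi(z)\|\le r$, then*
$$\|x-z\|\le r,\qquad \mathrm{KL}(\nu_x\,\|\,\nu_z)\le\frac{r^2}{4\kappa}.$$

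**Proof.** The function $\psi(x)+\|x\|^2/2$ has gradient $m$ and Hessian $\Sigma\succeq0$. So $\Phi$ is the gradient of a smooth, strongly convex function and is a bijection. Put $a=x-z$ and $b=m(x)-m(z)$. A direct calculation gives
$$\mathrm{KL}(\nu_x\|\nu_z)+\mathrm{KL}(\nu_z\|\nu_x)=a\cdot b\ge0 .$$
Therefore $\|a+\kappa b\|^2\ge\max\{\|a\|^2,\,4\kappa\,a\cdot b\}$. $\Box$

> **Randomized SCMS** (resolution $\delta\in(0,1]$, with $A=10^6/T^2$)
>
> 1. Draw $Y\sim P$. Set $z=\Phi^{-1}((1+\kappa)Y)$ and $r=6\kappa\sqrt L$.
> 2. While $r>\delta$, do the following.
>    - Let $k=\lceil A\kappa^2L/r^2\rceil$. Draw $Y_1,\dots,Y_k,Y_1',\dots,Y_k'$ independently from $\nu_z$.
>    - Set $\bar Y=k^{-1}\sum_iY_i$ and $\hat\Sigma=(2k)^{-1}\sum_i(Y_i-Y_i')(Y_i-Y_i')^T$.
>    - Let $V$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue above $T/2$. Let $N$ project onto $V^\perp$.
>    - Draw $\xi$ uniformly from the ball of radius $2r$ in $V$. Set $\hat x=z+N(\bar Y-z)+\xi$.
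>    - Replace $z$ by $\Phi^{-1}(\hat x+\kappa\bar Y)$ and $r$ by $r/2$.
> 3. Output $z$.

The algorithm does not need to know $d$.

**Theorem 4.** *Let $P$, $D$ and $d$ be arbitrary. For every $x\in R_d(\epsilon,T,\delta/10)$ of slope at most $\kappa$, the output $z$ satisfies*
$$\mathbb P(\|z-x\|\le\delta)\ \ge\ p:=\exp\{-C\kappa L\log(L/\delta)\}.$$
*Consequently, any set of such points with pairwise distances above $2\delta$ has at most $1/p$ elements.*

**Proof.** Write $m,\Sigma,g,\Pi$ for the values at $x$. We bound the probability that
$$\|\Phi(z)-\Phi(x)\|\le r\tag{1}$$
holds throughout the run.

*The start.* We have $P(\|Y-x\|^2\le2L+2)\ge f(x)-e^{-L-1}\ge\epsilon/2$. On this event,
$$\|(1+\kappa)Y-\Phi(x)\|=\|(1+\kappa)(Y-x)-\kappa g\|\le(4+\sqrt2)\kappa\sqrt L,$$
so (1) holds.

*A round with ideal samples.* Suppose (1) holds at the start of a round. Let $v=\Pi g$, and let $\mathcal E$ be the event that
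$$(1+\kappa)\|\bar Y-m\|\le r/10,\qquad\|Nv\|\le r/10,\qquad\operatorname{tr}\hat\Sigma\le12L .$$
We claim that $\mathcal E$ has probability at least $1/2$ if the samples are drawn from $\nu_x$.

By Lemma 1, $\mathbb E\|\bar Y-m\|^2\le2L/k$ and $\mathbb E\operatorname{tr}\hat\Sigma\le2L$. By Markov's inequality, the first and third conditions each fail with probability at most $1/6$.

For the second condition, let $\Delta=Y_1-Y_1'$. Lemma 1 gives $\mathbb Ee^{\|\Delta\|^2/4}\le e^{2L}$. For $s>16L$ we have $s^2\le35e^{s/8}\le35e^{s/4-2L}$. Split the expectation according to whether $\|\Delta\|^2\le16L$. Since $\hat\Sigma$ is unbiased, for every fixed $w$,
$$\mathbb E\|(\hat\Sigma-\Sigma)w\|^2\le\frac{\mathbb E\|\Delta\|^2(\Delta\cdot w)^2}{4k}\le\frac{8L\,w^T\Sigma w+9\|w\|^2}{k}.\tag{2}$$

On the range of $\Pi$ we have $\Sigma\succeq TI$, by Lemma 2. Define $w_l=\Sigma^{-l-1}v$ in that range. Both $w_l^T\Sigma w_l$ and $\|w_l\|^2$ are at most $T^{-2l-2}\kappa^2$. The projector $N$ commutes with $\hat\Sigma$, and $\|N\hat\Sigma\|\le T/2$. Iterating the identity $Nv=N(\Sigma-\hat\Sigma)w_0+(N\hat\Sigma)Nw_0$ gives
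$$Nv=\sum_{l\ge0}(N\hat\Sigma)^lN(\Sigma-\hat\Sigma)w_l .$$
By (2),
$$\mathbb E\|Nv\|\le\frac{2\kappa}T\sqrt{\frac{17L}k}\le\frac{9r}{T\sqrt A}.$$
So the second condition fails with probability less than $1/6$. This proves the claim.

*The actual samples.* By Lemma 3, and because $r\le6\kappa\sqrt L$,
$$K:=\mathrm{KL}(\nu_x^{\otimes2k}\|\nu_z^{\otimes2k})\le\frac{kr^2}{2\kappa}\le C\kappa L .$$
The data processing inequality gives $K\ge\frac12\log\bigl(1/\nu_z^{\otimes2k}(\mathcal E)\bigr)-\log2$. Hence $\mathcal E$ has probability at least $e^{-C\kappa L}$ in the algorithm.

*The tangential move.* On $\mathcal E$ we have $\dim V\le24L/T$. The vector $(I-N)(x-z)$ lies in $V$ and has norm at most $r$. So $\xi$ falls within $r/10$ of it with conditional probability at least $20^{-24L/T}$. Now
$$\hat x-x=N(\bar Y-m)+Nv+NG_d(x)+\bigl[\xi-(I-N)(x-z)\bigr].$$
On both events, $\|\hat x+\kappa\bar Y-\Phi(x)\|\le4r/10$. Thus (1) holds at the start of the next round.

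Each round succeeds with conditional probability at least $e^{-C\kappa L}$, and there are at most $C\log(L/\delta)$ rounds. At the end, (1) and Lemma 3 give $\|z-x\|\le\delta$. The last statement follows because the corresponding balls of radius $\delta$ are disjoint. $\Box$

**Remark.** Running times below count bit operations on rational data. For an empirical measure, one run takes time polynomial in the input size, $L$ and $1/\delta$. Sampling from $\nu_z$ is weighted resampling, and evaluating $\Phi^{-1}$ is a strongly convex minimization. The proof leaves a margin of $r/10$ in every round, so polynomially many bits suffice. In particular, it is enough to diagonalize a matrix very close to $\hat\Sigma$.

## 4. Estimating Singular Features

### 4.1 Solving the Ridge Equation

Theorem 4 could be run down to $\delta=\mathrm{poly}(\epsilon)$, but the exponent would become $\kappa L^2$. We stop at $\delta=1/\mathrm{poly}(L)$ and finish locally. This is possible because the SCMS map $M(x)=x+G_d(x)$ contracts in all but $O(\kappa L)$ directions.

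From now on, $L$ exceeds a sufficiently large constant. Primes on $M$, $G_d$, $\Pi$ and $\Sigma$ denote derivatives.

**Lemma 5.** *Let $T>4/27$, and let $x\in R_d(\epsilon,T,L^{-14})$ have slope at most $\kappa$.*

*(a) The map $G_d$ extends holomorphically to the complex ball of radius $L^{-3}$ about $x$, and $\|G_d\|\le L$ there. On the ball of half that radius, $\|G_d'\|\le CL^4$ and $\|G_d''\|\le CL^7$.*

*(b) If $z$ is real and $\|z-x\|\le L^{-13}$, then at most $C\kappa L$ singular values of $M'(z)$ exceed $1/4$.*

**Proof.** By Lemmas 1 and 2, there is a contour of length $O(L)$ that encloses exactly the top $d$ eigenvalues of $\Sigma(x)$ and stays at distance $c$ from the spectrum. On the complex ball, $\Sigma$ changes by $O(L^{-3/2})$. So the Riesz projector of this contour extends $\Pi$ holomorphically and has norm at most 2. Since $\|g\|\le C\sqrt L$, part (a) follows from Cauchy's estimates. They also give $\|\Pi'(x)\|\le CL^3$.

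For (b), evaluate everything at $x$ and let $v=\Pi g$. Then
$$M'u=\Pi u+(I-\Pi)\Sigma u-\Pi'[u]\,v-\Pi'[u]\,G_d .$$
The first two terms have nuclear norm at most $d+2L$ in total. The last has operator norm $o(1)$.

For the third term, let $e_i$ be the eigenvectors of $\Sigma$. First order perturbation theory gives, for $i\le d$,
$$\Pi'[u]\,e_i=\sum_{j>d}\frac{e_j^T\Sigma'[u]\,e_i}{\sigma_i-\sigma_j}\,e_j .$$
Expand $(\sigma_i-\sigma_j)^{-1}$ in a geometric series. With $w_l=\Sigma^{-l-1}v$,
$$\Pi'[u]\,v=\sum_{l\ge0}(I-\Pi)\Sigma^l\,\Sigma'[u]\,w_l .$$
The map $u\mapsto\Sigma'[u]w$ has matrix $\mathbb E[(W\cdot w)WW^T]$. By Cauchy–Schwarz and Lemma 1, its nuclear norm is at most $CL(w^T\Sigma w)^{1/2}$. So the nuclear norm of the third term is at most
$$CL\kappa\,\sigma_d^{-1/2}\sum_{l\ge0}(\sigma_{d+1}/\sigma_d)^l\le C\kappa L .$$
Here we used Lemma 2, which gives $\sigma_d\ge T$ and $\sigma_{d+1}/\sigma_d\le(1+T-4/27)^{-1}$.

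By (a), $\|M'(z)-M'(x)\|=o(1)$. Thus $M'(z)$ is within $1/8$, in operator norm, of a matrix of nuclear norm at most $C\kappa L$. This proves (b). $\Box$

We use the following result of Renegar (1992). Consider $s$ polynomial inequalities of degree at most $q$ in $j$ variables, with $b$-bit integer coefficients. Whether they have a common real solution can be decided in $(sq)^{O(j)}\mathrm{poly}(b)$ bit operations.

**Theorem 6.** *Let $T>4/27$, $0<\delta\le(T-4/27)/5$ and $0<\eta\le1$. Let $P$ be the empirical measure of any $n$ points in $\mathbb R^D$. There is a randomized algorithm with running time*
$$\mathrm{poly}(\text{input size})\cdot\exp\Bigl\{C\kappa L\log\frac{L+\log(1/\eta)}{\delta}\Bigr\}$$
*that outputs finite sets $\hat R_d\subset R_d((1-\delta)\epsilon,\,T-\delta,\,\eta)$ for $1\le d<D$. With probability at least $0.99$, for all $d$, every point of $R_d(\epsilon,T,\eta\delta L^{-14})$ of slope at most $\kappa$ is within $\delta$ of $\hat R_d$.*

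In particular, with $\kappa=\sqrt{2L}$ the output covers all of $R_d^\dagger$. If $\eta\ge\epsilon^{O(1)}$ and $\delta\ge L^{-O(1)}$, the exponent is $O(L^{3/2}\log L)$.

**Proof.** Put $\delta_1=\delta L^{-13}$ and $\eta_1=\eta\delta L^{-14}\le\delta_1/10$. By Lemma 2 we need only consider $d\le2L/T$. For each such $d$, take a maximal subset of the points to be covered with pairwise distances above $2\delta_1$. Run randomized SCMS $\lceil p^{-2}\rceil$ times at resolution $\delta_1$, where $p$ is the bound of Theorem 4 at that resolution. By that theorem and a union bound, with probability at least $0.99$ every point $x$ of these subsets is within $\delta_1$ of an output $z$.

We apply the procedure below to every output and every $d\le 2L/T$, stopping it if it exceeds its time bound. We keep a result only if it is verified to lie in $R_d((1-\delta)\epsilon,T-\delta,\eta)$. It remains to show that the procedure succeeds for a pair $x,z$ as above.

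*Reduction.* Let $U$ be the span of the left singular vectors of $M'(z)$ with singular value above $1/4$. By Lemma 5, $j=\dim U\le C\kappa L$. Let $N$ project onto $U^\perp$ and put $\rho=L^{-8}$. Lemma 5(a) gives $\|NM'\|\le1/2$ on the complex ball of radius $4\rho$ about $z$. It also gives $\|G_d(z)\|\le\rho/2$.

For $u$ in the complexification of $U$ with $\|u\|\le\rho$, consider the map
$$w\mapsto N\bigl(M(z+u+w)-z\bigr).$$
It sends the ball of radius $2\rho$ in the complexification of $U^\perp$ into itself, and it contracts distances by $1/2$. Its fixed point $w(u)$ is a uniform limit of iterates. So $w(u)$ is holomorphic in $u$, real for real $u$, and computable by iteration. It is also 1-Lipschitz. Put $X(u)=z+u+w(u)$.

Write $x=z+u_*+w_*$ with $u_*\in U$ and $w_*\in U^\perp$. At $u=u_*$ the map moves $w_*$ by at most $\eta_1$. Hence $\|X(u_*)-x\|\le2\eta_1$. Define
$$\phi(u)=G_d(X(u))\cdot G_d(X(u)).$$
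This function is holomorphic and bounded by $L^2$ for $\|u\|<\rho$. For real $u$ it equals $\|G_d(X(u))\|^2$. Moreover $\phi(u_*)\le(CL^4\eta_1)^2\le\eta^2/100$.

*Polynomial approximation.* In orthonormal coordinates on $U$, the cube $[-\delta_1,\delta_1]^j$ contains $u_*$ and lies in the ball of radius $\rho/2$. On the cube, the degree $q$ Taylor polynomial of $\phi$ has error at most $L^22^{-q}$.

Let $\tilde\phi$ interpolate $\phi$ on the product grid with $q+1$ Chebyshev nodes per axis. The Lebesgue constant of this grid is at most $(q+1)^j$. So on the cube,
$$|\tilde\phi-\phi|\le\bigl(1+(q+1)^j\bigr)L^22^{-q}\le\eta^2/200$$
for $q=\lceil C(L^2+\log(1/\eta))\rceil$. Compute the coefficients accurately enough to keep the error below $\eta^2/100$.

The inequality $\tilde\phi\le\eta^2/50$ has the solution $u_*$ in the cube. Bisecting the cube with Renegar's algorithm produces $\hat u$ in the cube with $\phi(\hat u)\le\eta^2/4$. The cost is $(jq)^{O(j)}$ times a polynomial in the input size and the precision.

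Finally,
$$\|X(\hat u)-x\|\le4\sqrt j\,\delta_1+2\eta_1\le\delta L^{-12}.$$
By Lemmas 1 and 2, $X(\hat u)$ passes the height and signature tests, and its projected gradient is at most $\eta/2$. All three tests have room for rounding. Since $2\delta_1+\delta L^{-12}\le\delta$, the covering claim follows. Multiplying the cost of the procedure by the number of runs gives the stated time. $\Box$

### 4.2 From the Sample to the Population

Now let $P$ be arbitrary, and let $\hat f$ be the version of $f$ built on an i.i.d. sample of size $n$. The next bound is standard.

**Lemma 7.** *With probability at least $0.99$, the function $\hat f-f$ and its first two derivatives have operator norm at most $20/\sqrt n$ everywhere.*

**Proof.** Let $Z\sim N(0,I)$ and let $\zeta(Z)$ be the difference between the empirical and true characteristic functions at $-Z$. For a unit vector $u$,
$$\partial_u^j(\hat f-f)(x)=\mathbb E_Z\bigl[(iZ\cdot u)^je^{iZ\cdot x}\zeta(Z)\bigr].$$
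For $j\le2$ this is at most $(3\,\mathbb E_Z|\zeta|^2)^{1/2}$ in absolute value. The mean of $\mathbb E_Z|\zeta|^2$ is at most $1/n$. Apply Markov's inequality. $\Box$

**Corollary 8.** *Let $T>4/27$, $0<\delta\le(T-4/27)/10$ and $0<\eta\le1$. Let $P$ be any distribution on $\mathbb R^D$ and let $n\ge L^{40}/(\epsilon\eta\delta)^2$. In the time given in Theorem 6, we can compute sets $\hat R_d$ from the sample such that, with probability at least $0.98$, for all $1\le d<D$:*

1. *every point of the population set $R_d^\dagger$ of slope at most $\kappa$ is within $\delta$ of $\hat R_d$;*
2. *$\hat R_d$ is contained in the population set $R_d((1-3\delta)\epsilon,\,T-3\delta,\,2\eta)$.*

**Proof.** Work on the event of Lemma 7. Wherever $f$ or $\hat f$ is at least $\epsilon/2$, the two versions of $\psi$, $g$ and $H$ differ by at most $CL/(\epsilon\sqrt n)$. Suppose also that one of the two signatures is at least $T-3\delta$. By Lemma 2 and the resulting eigengap, the two versions of $S_d$ and $G_d$ differ by at most
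$$CL^2/(\epsilon\sqrt n)\le C\eta\delta L^{-18}.$$
Apply Theorem 6 to the sample with height $(1-\delta)\epsilon$ and threshold $T-\delta$. Use the slope bound $\kappa+1$, or the automatic bound from Lemma 1 if that is smaller. $\Box$

**Remark.** The sets in item 2 are compact and decrease to $R_d^\dagger$ as $\delta,\eta\to0$. So if $\kappa=\sqrt{2L}$ and $R_d^\dagger\ne\emptyset$, the two items force the Hausdorff distance between $\hat R_d$ and $R_d^\dagger$ to zero. This needs no regularity condition on the ridge.

## 5. Examples

### 5.1 A Sphere of Sharp Ridge Points

Let $4\le\kappa\le\sqrt L$, $\beta=2/\kappa$ and $D=\lfloor\kappa L/4\rfloor$. Define
$$P_1=N\Bigl(0,\frac\beta{1-\beta}I\Bigr),\qquad w_0=(1-\beta)^{D/2}e^\kappa,\qquad P_0=\frac{w_0\delta_0+P_1}{1+w_0},$$
where $\delta_0$ is a point mass at the origin. Completing the square shows that, for any function $u$ of polynomial growth and $Z\sim N(0,I)$,
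$$\int e^{-\|x-y\|^2/2}u(y)\,dP_1(y)=(1-\beta)^{D/2}e^{-(1-\beta)\|x\|^2/2}\,\mathbb E\,u(\beta x+\sqrt\beta Z).\tag{3}$$
Write $r=\|x\|$ and let $f_0$ correspond to $P_0$. Up to an additive constant, $\log f_0$ equals
$$\psi_0(r)=-r^2/2+\log\bigl(1+e^{(r^2-\kappa^2)/\kappa}\bigr).$$
Let $\pi(r)=1/(1+e^{-(r^2-\kappa^2)/\kappa})$. Then
$$\psi_0'=-(1-\beta\pi)r,\qquad\psi_0''=-1+\beta\pi+\beta^2r^2\pi(1-\pi).\tag{4}$$

The radial eigenvalue of the Hessian is $\psi_0''$, and all the others equal $-1+\beta\pi$. So the gradient always points along the top eigenvector. At $r=\kappa$ we have $\lambda_1=1/\kappa$ and $S_1=1-1/\kappa$, and the slope is $\kappa-1$. Since $w_0\ge e^{-\beta D}\ge e^{-L/2}$, we also have $f_0\ge\epsilon$ there.

Thus for $T\le3/4$ the whole sphere $r=\kappa$ lies in $R_1^\dagger$. A ball of radius $\delta\le1$ covers at most a fraction $(\delta/\kappa)^{D-1}$ of this sphere. Hence at least
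$$\exp\{c\,\kappa L\log(\kappa/\delta)\}$$
balls are needed. This matches Theorem 4 when $\delta\le1/L$, and also when $\kappa=\sqrt L$.

### 5.2 Ridges Without the Signature

Take the same mixture with $w_0=1$ and $\beta=1/D$, where now $D\ge2$ is arbitrary. Again the gradient lies along the top eigenvector, and all the other eigenvalues are negative. On the sphere $r=\sqrt L$ we have $f\ge e^{-L/2}/2\ge\epsilon$. So the prominent part of the unfiltered ridge needs at least $L^{(D-1)/2}$ unit balls to cover it. No bound free of $D$ is possible without the signature.

## 6. Lower Bounds

The ridge in Section 5.1 is degenerate. We now perturb it so that it breaks into separate filaments whose positions encode the solutions of a Boolean formula.

Take $\kappa=\sqrt L$ in Section 5.1. Let $k=D-2$ and write $x=(x_0,x_1,\dots,x_{k+1})$. Let $Q$ be the power of 2 in $(L^{1/4}/2,L^{1/4}]$. Put
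$$q=6Q+1,\qquad\gamma=e^{-\sqrt L}.$$
The letter $B$ denotes a factor of size $\exp\{O(L^{1/4}\log L)\}$, which may change from line to line. Any fixed power of $B$ is much smaller than $1/\gamma$, and any fixed power of $1/\gamma$ is much smaller than $1/\epsilon$.

We work on the shell $\mathcal A=\{x:|r-\kappa|\le2\}$. There, by (4),
$$f_0\ge e^{-3L/4-O(\sqrt L)},\qquad\sigma_1=\operatorname{sech}^2(r-\kappa)+o(1),\qquad\sigma_2=o(1).\tag{5}$$

*The polynomial.* Take a 3-CNF formula with distinct clauses and at most $k\log_2Q$ variables. Split the variables into $k$ blocks, so that assignments correspond to points $\alpha\in\{0,\dots,Q-1\}^k$. For a literal in block $i$, take the polynomial in $t_i$ of degree less than $Q$ that equals 0 at the integers where the literal is true and 1 where it is false. For each clause, multiply the polynomials of its literals. Let
$$F(t)=\sum_{i=1}^k\prod_{a=0}^{Q-1}(t_i-a)^2+\sum_{\text{clauses}}(\text{clause polynomial})^2 .$$
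This polynomial has degree at most $6Q$, and
$$F(t)\le2\gamma\ \Longrightarrow\ \|t-\alpha\|_\infty\le3\sqrt\gamma\ \text{ for some satisfying }\alpha.\tag{6}$$
Indeed, $\prod_a|t_i-a|$ is at least half the distance from $t_i$ to $\{0,\dots,Q-1\}$. This gives a grid point $\alpha$ at the stated distance. Each clause polynomial at $\alpha$ is then at most $B\sqrt\gamma<1$, so it is zero.

Choose a scale $s$ with $4Q\sqrt k\le s\le L^2$. The directions with $x_0>0$ have coordinates
$$t=s\,(x_1,\dots,x_k)/x_0,\qquad v=x_{k+1}/x_0 .$$
Define
$$J(x)=(x_0/\kappa)^q\bigl[v\,(F(t)-\gamma)+v^3\bigr].$$
This is a homogeneous polynomial in $x$ of degree $q$. It is odd in $x_{k+1}$, and the absolute values of its coefficients sum to at most $B$.

*The distribution.* Let $\tilde J(y)=\mathbb EJ((y+i\sqrt\beta Z)/\beta)$. This is a real polynomial, odd in $y_{k+1}$, with $|\tilde J(y)|\le B(1+\|y\|)^q$. By the mean value property of polynomials under complex Gaussian noise,
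$$\mathbb E\tilde J(\beta x+\sqrt\beta Z)=J(x).$$
Let $u$ be $\epsilon\tilde J$ clipped to $[-1,1]$. Since $u$ is odd in $y_{k+1}$,
$$P=\frac{w_0\delta_0+(1+u)P_1}{1+w_0}$$
is a probability measure.

We have $|u-\epsilon\tilde J|\le\epsilon^2\tilde J^2$. By (3), on $\mathcal A$ the function $f-f_0(1+\epsilon\pi J)$ and its first two derivatives are at most $B\epsilon^2f_0$. Therefore
$$\psi=\text{const}+\psi_0(r)+\epsilon\,\pi(r)J(x)+O(B\epsilon^2)\quad\text{in }C^2(\mathcal A).\tag{7}$$
In particular, (5) still holds for the perturbed function. By Lemma 7, if $n\ge\epsilon^{-6}$, then (7) also holds for $\log\hat f$ with probability at least $0.99$.

**Lemma 9.** *Suppose (7) holds.*

*(a) Let $x\in\mathcal A$ with $x_0\ge\kappa/2$ and $|x_{k+1}|\le2$. If $F(t)\ge2\gamma$ or $v^2\ge\gamma$, then $\|G_1(x)\|>\epsilon^2$.*

*(b) For each satisfying assignment $\alpha$ there is a point $x$ with*
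$$G_1(x)=0,\quad S_1(x)=1-o(1),\quad r=\kappa+o(1),\quad\|t-\alpha\|_\infty\le3\sqrt\gamma,\quad0<v<\sqrt\gamma .$$

**Proof.** Define
$$b(r)=\psi_0'\,(\pi'+q\pi/r)-\psi_0''\,\pi .$$
On the shell, $\pi'\ge c$, $\psi_0'\le-\kappa/2$ and $|\psi_0''|\le1$. So $b\le-1$.

(a) The vector $\tau=e_{k+1}-x_{k+1}x/r^2$ is orthogonal to $x$ and has norm at most 1. Let $g_0$ and $H_0$ be the gradient and Hessian of $\log f_0$. By (7),
$$Hg=H_0g_0+\epsilon\nabla\bigl(g_0\cdot\nabla(\pi J)\bigr)+O(B\epsilon^2).$$
The vector $H_0g_0$ is radial. Homogeneity gives $g_0\cdot\nabla(\pi J)=\psi_0'(\pi'+q\pi/r)J$. Also $\tau\cdot g=\epsilon\pi\,\tau\cdot\nabla J+O(B\epsilon^2)$ and $\lambda_1=\psi_0''+O(B\epsilon)$. Hence
$$\tau\cdot(H-\lambda_1I)g=\epsilon\,b(r)\,\tau\cdot\nabla J+O(B\epsilon^2).$$
The left side equals $\tau\cdot(H-\lambda_1I)G_1$, so its absolute value is at most $2\|G_1\|$.

With $\omega=qx_{k+1}^2/r^2=o(1)$,
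$$\tau\cdot\nabla J=\frac{(x_0/\kappa)^q}{x_0}\Bigl[(F(t)-\gamma)(1-\omega)+v^2(3-\omega)\Bigr].$$
Since $F\ge0$, the bracket is at least $\gamma/2$ under either hypothesis. Thus $\|G_1\|\ge\epsilon\gamma/B-B\epsilon^2>\epsilon^2$.

(b) Let $\Omega$ be the set of unit vectors with $x_0>0$ whose coordinates satisfy
$$\|t-\alpha\|_\infty<1/2,\qquad v>0,\qquad v^2<\gamma-F(t).$$
By (6), $\|t-\alpha\|_\infty\le3\sqrt\gamma$ on $\Omega$. So $J=0$ on the boundary of $\Omega$. At the direction $\theta$ with $t=\alpha$ and $v=\sqrt\gamma/2$, we have $J(\kappa\theta)\le-\gamma^{3/2}/B$.

On the shell, $\psi$ is strictly decreasing along rays. So the level set $\{\psi=\text{const}+\psi_0(\kappa)\}$ is a smooth graph over the directions, with radius
$$r(\theta)=\kappa-\epsilon\,\pi(\kappa)J(\kappa\theta)/\psi_0'(\kappa)+O(B\epsilon^2).$$
On this graph, (7) gives
$$\|g\|^2=\psi_0'(\kappa)^2+2\epsilon\,b(\kappa)J(\kappa\theta)+O(B\epsilon^2).$$
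Therefore the maximum of $\|g\|^2$ over $\theta\in\overline\Omega$ is attained in $\Omega$.

At the maximizer, the Lagrange condition says that $Hg$ is parallel to $g$. The corresponding eigenvalue is $\psi_0''(\kappa)+o(1)=o(1)$, while $\lambda_2=-1+o(1)$. So $g$ is the top eigenvector, $G_1=0$ and $S_1=1-o(1)$. $\Box$

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\ell$ variables in time $O(2^{c\ell})$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**Theorem 10.**

*(a) Let $T=1/2$. For every sufficiently small $\epsilon$ there is a distribution in dimension $\lfloor L^{3/2}/4\rfloor$ for which $R_1^\dagger$ has at least $\exp\{cL^{3/2}\log L\}$ connected components at pairwise distance at least 1. With probability at least $0.99$, the same is true of the estimate built on a sample of any size $n\ge\epsilon^{-6}$.*

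*(b) Fix $d\ge1$. Given $n$ data points and a query point $x^\circ$, consider the problem of distinguishing these two cases for the kernel estimate:*

- *YES: some point of $R_d(n^{-1/6},\,0.9,\,0)$ is within distance 1 of $x^\circ$.*
- *NO: $\|G_d(x)\|>n^{-1/3}$ for every $x$ within distance 2 of $x^\circ$.*

*A randomized algorithm solves this problem in time $\mathrm{poly}(\text{input size})\cdot n^{O(\sqrt{\log n}\log\log n)}$. Under rETH, none solves it in time $\mathrm{poly}(\text{input size})\cdot n^{o(\sqrt{\log n}\log\log n)}$.*

**Proof.** (a) Use the formula with no clauses, and take $s=4Q\sqrt k$. For each grid point $\alpha$, consider the tube
$$\{x\in\mathcal A:\ x_0>0,\ \ \|t-\alpha\|_\infty\le1/4,\ \ |v|\le\sqrt\gamma\}.$$
On it, $x_0\ge\kappa/2$ and $|x_{k+1}|\le2$. By Lemma 9(b) and (5), the tube contains a point of $R_1^\dagger$. By Lemma 9(a) and (6), its sides contain none. Its ends $r=\kappa\pm2$ contain none either, by Lemma 2, since there $\sigma_1=\operatorname{sech}^22+o(1)<1/2$. So each tube contains a whole component.

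Suppose two tubes contain points within distance 1 of each other. Their $t$ coordinates then differ by at most $Cs/\kappa=o(\sqrt k)$ in Euclidean norm. So the two grid points differ in $o(k)$ places. A greedy choice gives at least $Q^k/(2^kQ^{k/2})$ grid points that pairwise differ in at least $k/2$ places. This number is at least $\exp\{cL^{3/2}\log L\}$. The argument used only (7), so it also applies to the sample.

(b) For the upper bound, run Theorem 6 with $T=0.9$, $\delta=0.1$, $\epsilon=n^{-1/6}$, $\eta=n^{-1/3}$ and $\kappa=\sqrt{2L}$. Answer YES if $\hat R_d$ has a point within $3/2$ of $x^\circ$.

For the lower bound, first let $d=1$. Given a formula with $\ell$ variables, let $n$ be the smallest power of 2 such that $k\log_2Q\ge\ell$ when $\epsilon=n^{-1/6}$. Then
$$\ell\asymp(\log n)^{3/2}\log\log n .$$
Take $s=L^2$ and $x^\circ=\kappa e_0$, and draw $n$ points from $P$. Rejection sampling does this in time $\mathrm{poly}(n)=2^{o(\ell)}$, because $J$ has $\mathrm{poly}(L)$ monomials and $\tilde J$ is the corresponding sum of products of Hermite polynomials. Rounding to $O(L)$ bits does not affect (7), which holds with probability at least $0.98$.

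If the formula is satisfiable, the point in Lemma 9(b) is within $O(\kappa Q\sqrt k/s)+o(1)=o(1)$ of $x^\circ$. By (5) it is prominent, so the instance is YES. If the formula is not satisfiable, then $F>2\gamma$ everywhere by (6), and Lemma 9(a) shows that the instance is NO. An algorithm with the forbidden running time would therefore decide 3-SAT in time $2^{o(\ell)}$.

For $d>1$, take the Cartesian product of the data with $d-1$ copies of the grid $\{i/\lceil L\rceil:|i|\le\lceil L\rceil^2\}$, and pad $x^\circ$ with zeros. The new kernel estimate is a product. On $[-2,2]$, each new factor has height at least $c/L$ and tilted variance $1+o(1)$, by convergence of Riemann sums.

By (5), within distance 2 of $x^\circ$ the top $d$ eigenvectors span the new axes and the old top direction. So the new $G_d$ equals the old $G_1$ there. At the YES point, $S_d=1-o(1)$ and the height is still above $\epsilon$. The number of points grows by the factor $L^{O(d)}$, which only lowers the two thresholds. The reduction is otherwise unchanged. $\Box$

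## 7. Discussion

For the Gaussian kernel and a signature threshold above $4/27$, prominent singular features can be found with a sample size free of $D$ and a running time polynomial in $D$. The remaining cost depends on the prominence, and in the worst case it is $\exp\{\Theta(L^{3/2}\log L)\}$. Three points deserve comment.

First, the filaments in the lower bound are steep. They meet the definition of GPVW with signature near 1, and they are present in the population as well as in the sample. But they lie on the flank of the density, about $\sqrt L$ bandwidths from the local mean. This suggests filtering on slope as well as on signature. With a constant slope bound, the cost falls to $(1/\epsilon)^{O(\log\log(1/\epsilon))}$.

Second, prominence is measured against the peak of the kernel. Noise comparable to the bandwidth in all $D$ coordinates makes $f$ exponentially small in $D$. Our bounds remain valid in that case, but they are not useful.

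Third, the time lower bound concerns a query about one location, at inverse polynomial accuracy. We do not know whether it is equally hard to decide if a sharp filament exists anywhere, when constant slack is allowed in the height and the signature.
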